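\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dv}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title{On the Capacity of Discrete Oblivious Cloud Radio Access Networks with Conditionally Independent Outputs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a cloud radio access network in which several users reach a central processor through relays with rate-limited links. The relays know a time-sharing sequence, but not the users' randomly drawn codebooks. Estella Aguerri, Zaidi, Caire and Shamai determined the capacity region for finite-alphabet memoryless channels whose relay outputs are conditionally independent given the inputs. We give a short, self-contained proof of their theorem, for any number of users and relays. In the direct part, each relay minimizes a score over a table of exponential random variables, and the central processor minimizes a product of scores of the same form. One moment inequality for a single relay, multiplied over the relays, yields all the rate constraints. No typical sets, binning, or covering, packing and Markov lemmas are needed. The converse is one chain of four inequalities, with the relay messages as the auxiliary variables. We also verify that the single-letter region is closed.
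\end{abstract}

\section{Introduction}

In the uplink of a cloud radio access network (CRAN), base stations act as relays. They describe their received signals, over links of finite capacity, to a central processor (CP) that decodes the users' messages. A relay is \textit{oblivious} if it works without knowing the users' codebooks. Sanderovich, Shamai, Steinberg and Kramer~\cite{SSSK} modeled this by drawing the codebooks at random and revealing them to the CP but not to the relays. Simeone, Erkip and Shamai~\cite{SES} added a time-sharing sequence known to all nodes.

Estella Aguerri, Zaidi, Caire and Shamai~\cite[Theorem 1]{EZCS} found the capacity region of this model for discrete memoryless channels whose relay outputs are independent given the inputs. Their direct part uses compress-and-forward with joint decompression and decoding. It involves quantization codebooks with auxiliary rates, a covering argument, random binning, and a joint typicality estimate from~\cite{SSSK}. As they observe, one may instead invoke the noisy network coding theorem~\cite{NNC}, which moves the work into the proof of that theorem. Their converse adapts the argument of Courtade and Weissman~\cite{CW} for the CEO problem under logarithmic loss.

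Another line of work shortens achievability proofs by replacing typicality with the Poisson functional representation of Li and El Gamal~\cite{LE} and the Poisson matching lemma of Li and Anantharam~\cite{LA}. Liu, Heidari Advary and Li~\cite{LHL} apply these tools to oblivious relaying with one user and one relay. Liu and Li~\cite{LL} prove a one-shot bound for acyclic networks, in which a decoder treats the auxiliary variables in a chosen order and refines a posterior distribution by their ranks.

In this work, we prove the theorem of~\cite{EZCS} from first principles, under its original assumptions of finite alphabets and conditionally independent outputs. The main simplification is in the direct part. Our relay map is the Wyner--Ziv encoder of~\cite{LA}, in the finite-alphabet exponential form used in~\cite{LE,LL}. The CP makes no search over tuples of relay descriptions. It scores each candidate input once per relay and multiplies the scores. A Chernoff bound with a fractional power, in the tradition of Gallager~\cite{Gallager}, then factors over the relays. Each factor is a sum of two terms, and expanding the product gives the constraints of the theorem. To our knowledge, this decoder and the inequality behind it (Lemma~\ref{lem:race}, a relative of the Poisson matching lemma) have not been used before. The converse is a shorter arrangement of known steps, which are credited in Remark~\ref{rem:converse}. Beyond elementary probability and the basic properties of entropy, we use only Fano's inequality, the weak law of large numbers and, to show that the region is closed, Carath\'eodory's theorem.

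\subsection*{Outline and Notation}

Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the theorem and comments on the proof, and Section~\ref{sec:conclusion} concludes. The complete proof is in the appendices.

All alphabets, including the auxiliary ones, are finite, and logarithms are to base $2$. We write $[1\!:\!N]:=\{1,\ldots,N\}$. A set used as a subscript denotes a tuple, as in $X_{\mc T}=(X_t)_{t\in\mc T}$, except that $R_{\mc T}:=\sum_{t\in\mc T}R_t$ for rates. Boldface letters are sequences of length $n$, and $\dv A^{\setminus i}$ is $\dv A$ with its $i$-th entry removed. We set $z/0:=\infty$ for $z>0$, and break ties in a minimization by a fixed order.

\section{System Model}\label{sec:model}

The users are indexed by $\mc L:=[1\!:\!L]$ and the relays by $\mc K:=[1\!:\!K]$. Relay $k$ has a noiseless link of capacity $C_k\in[0,\infty)$ to the CP. The channel from the users to the relays is memoryless, with transition probabilities
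\begin{equation}\label{eq:channel}
p(y_{\mc K}|x_{\mc L})=\prod_{k\in\mc K}p(y_k|x_{\mc L}).
\end{equation}

\subsection{Formal Definitions}

We use the model of~\cite{EZCS}, identifying each codebook with its index. A code of length $n$ and rates $R_1,\ldots,R_L\geq 0$ consists of probability mass functions (pmfs) $p(q)$ and $p(x_l|q)$, $l\in\mc L$, relay maps $\phi_k$, $k\in\mc K$, and a decoder $g$. It operates as follows.
\begin{enumerate}
\item \textit{Time-sharing:} A sequence $\dv Q$ is drawn i.i.d.\ from $p(q)$ and given to every node.
\item \textit{Codebooks:} The codebook $F_l$ of user $l$ consists of codewords $\dv X_l(m_l)$, $m_l\in[1\!:\!\lceil 2^{nR_l}\rceil]$. Given $\dv Q$, all symbols of all codebooks are independent, and $X_{l,i}(m_l)\sim p(x_l|Q_i)$.
\item \textit{Encoding:} The messages $M_l$ are uniform, and independent of each other and of $(\dv Q,F_{\mc L})$. User $l$ transmits $\dv X_l:=\dv X_l(M_l)$.
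\item \textit{Relaying:} Relay $k$ sends $J_k=\phi_k(\dv Y_k,\dv Q)\in[1\!:\!N_k]$, where $N_k:=\lfloor 2^{nC_k}\rfloor$.
\item \textit{Decoding:} The CP outputs $\hat M_{\mc L}=g(J_{\mc K},F_{\mc L},\dv Q)$.
\end{enumerate}

\begin{definition}
A rate tuple is achievable if there are codes with these rates, and lengths tending to infinity, for which $\Pr\{\hat M_{\mc L}\neq M_{\mc L}\}\to 0$. The probability is over $\dv Q$, the codebooks, the messages and the channel. The capacity region $\mc C(C_{\mc K})$ is the closure of the set of achievable tuples.
\end{definition}

We abbreviate $\dv X:=\dv X_{\mc L}$ and, for a message tuple $m$, $\dv X(m):=(\dv X_l(m_l))_{l\in\mc L}$.

\subsection{A Useful Implication}

For each value of the messages, the transmitted symbols are $nL$ distinct codebook entries. Hence, whether or not we condition on the messages,
\begin{equation}\label{eq:iid}
(Q_i,X_{\mc L,i},Y_{\mc K,i}),\ i\in[1\!:\!n],\quad\text{are i.i.d.\ with pmf}\quad p(q)\prod_{l\in\mc L}p(x_l|q)\prod_{k\in\mc K}p(y_k|x_{\mc L}).
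\end{equation}
This observation goes back to~\cite{SSSK,SES}.

\section{Capacity Region of the Discrete Memoryless Model}\label{sec:main}

Call a pmf $p$ of $(Q,X_{\mc L},Y_{\mc K},U_{\mc K})$ \textit{admissible} if it has the form
\begin{equation}\label{eq:admissible}
p(q)\prod_{l\in\mc L}p(x_l|q)\prod_{k\in\mc K}p(y_k|x_{\mc L})\,p(u_k|y_k,q),
\end{equation}
with the given channel. For $\emptyset\neq\mc T\subseteq\mc L$ and $\mc S\subseteq\mc K$, let
\begin{equation}\label{eq:Phi}
\Phi_{\mc T,\mc S}(p):=\sum_{s\in\mc S}\big[C_s-I(Y_s;U_s|X_{\mc L},Q)\big]+I(X_{\mc T};U_{\mc S^c}|X_{\mc T^c},Q).
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{EZCS}}]\label{th:main}
For a finite-alphabet memoryless channel satisfying~\eqref{eq:channel}, a nonnegative tuple $(R_1,\ldots,R_L)$ belongs to $\mc C(C_{\mc K})$ if and only if there is an admissible $p$ such that
\begin{equation}\label{eq:region}
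R_{\mc T}\leq\Phi_{\mc T,\mc S}(p)\qquad\text{for all }\emptyset\neq\mc T\subseteq\mc L\text{ and all }\mc S\subseteq\mc K.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The direct part explains the shape of~\eqref{eq:Phi}. A wrong input can obtain a good score at relay $k$ in two ways. It can be well matched to the description that the relay selected, or it can benefit by chance from another table entry with the same index $J_k$. These are the two terms in Lemma~\ref{lem:race}, and $\mc S$ is the set of relays at which the second term is taken. The only error event is that a wrong message tuple scores at least as well as the true one. There are no encoding failures to bound and no compression rates to eliminate.
\end{remark}

\begin{remark}\label{rem:converse}
The converse in~\cite{EZCS} first bounds the equivocation of the inputs, treats $\mc S=\emptyset$ and $\mc S\neq\emptyset$ separately, and takes $U_{k,i}=(J_k,Y_k^{i-1})$ as in~\cite{CW}. Here one chain covers all $\mc S$, with $U_k=J_k$. The ingredients are known. Conditioning on the inputs at all other times appears in~\cite{WA,CW,EZCS}. Our single-letter lower bound on $I(\dv Y_k;J_k|\dv X,\dv Q)$ is a step in the outer bound of Wagner and Anantharam~\cite{WA}. Subtracting $H(J_k|\dv X)$ from the link budget is common in relay converses; see, e.g.,~\cite{GLL}.
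\end{remark}

\begin{remark}
Since $\mc C(C_{\mc K})$ is closed by definition, Theorem~\ref{th:main} asserts in particular that the union of the regions~\eqref{eq:region} is closed. This is left implicit in~\cite{EZCS}. We obtain it from the next lemma, which is a routine cardinality reduction (cf.~\cite[Appendix C]{EK}).
\end{remark}

\begin{lemma}\label{lem:compact}
Let $r:=(2^L-1)2^K$ and $\Phi(p):=(\Phi_{\mc T,\mc S}(p))_{\mc T,\mc S}\in\mathbb R^r$. The set $\{\Phi(p):p\text{ admissible}\}$ is compact. Each of its points is attained with $|\mc Q|\leq r+1$ and $|\mc U_k|\leq|\mc Y_k|+r$ for all $k$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:compact}.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Both parts of the proof use conditional independence to treat the relays one at a time. In the converse it makes $H(J_{\mc K}|\dv X,\dv Q)$ a sum over the relays, and it makes the resulting test channels independent. In the direct part it makes a product of per-relay likelihoods equal to the joint likelihood, which is why a product of scores suffices for decoding. The argument is thus specific to the channels~\eqref{eq:channel}. We do not reprove the bounds of~\cite{EZCS} for general channels, nor its results on Gaussian channels.

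\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Proof of the Direct Part}

We begin with the inequality for a single relay.

\begin{lemma}\label{lem:race}
Let $P,P_1,P_2$ be pmfs on a finite set $\mc U$, and let $Z(u,j)$, $(u,j)\in\mc U\times[1\!:\!N]$, be independent exponential random variables of mean one. Define
\[
(U,J):=\argmin_{(u,j)}\frac{Z(u,j)}{P(u)},\qquad D_a:=\min_{u}\frac{Z(u,J)}{P_a(u)},\quad a=1,2.
\]
Then $U\sim P$. Moreover, if $0<\rho<1$ and $P(u)P_1(u)>0$, then
\begin{equation}\label{eq:race}
\E\left[\Big(\frac{D_1}{D_2}\Big)^{\rho}\,\Big|\,U=u\right]\leq\left(\frac{P_2(u)}{P_1(u)}\right)^{\rho}+\frac{1}{1-\rho}\left(\frac{P(u)}{NP_1(u)}\right)^{\rho}.
\end{equation}
\end{lemma}

\begin{proof}
Let $P(u)>0$. Given $Z(u,j)=z$, the pair $(u,j)$ is the minimizer when every other entry $Z(v,j')$ exceeds $zP(v)/P(u)$; ties have probability zero. Since $\sum_{(v,j')}P(v)=N$, the density of $(U,J,Z(U,J))$ at $(u,j,z)$ is
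\[
e^{-z}\prod_{(v,j')\neq(u,j)}e^{-zP(v)/P(u)}=e^{-zN/P(u)}.
\]
Integrating gives $\Pr\{U=u\}=P(u)$ and $\E[Z(U,J)\,|\,U=u]=P(u)/N$.

Now condition on $(U,J,Z(U,J))=(u,j,z)$, and let $W:=\min_{v\neq u}Z(v,j)/P_2(v)$, where an empty minimum is $\infty$. Then $D_1\leq z/P_1(u)$ and $D_2=\min\{z/P_2(u),W\}$, so
\begin{equation}\label{eq:pointwise}
\Big(\frac{D_1}{D_2}\Big)^{\rho}\leq\left(\frac{P_2(u)}{P_1(u)}\right)^{\rho}+\left(\frac{z}{P_1(u)}\right)^{\rho}W^{-\rho}.
\end{equation}
For $v\neq u$, the conditioning says only that $Z(v,j)$ exceeds a threshold, so we still have $\Pr\{Z(v,j)\leq t\}\leq 1-e^{-t}\leq t$ for $t\geq0$. By the union bound, $\Pr\{W\leq t\}\leq\sum_v tP_2(v)=t$. Thus $W$ stochastically dominates a uniform variable on $[0,1]$, and $\E[W^{-\rho}]\leq\int_0^1t^{-\rho}\,dt=1/(1-\rho)$. Inserting this in~\eqref{eq:pointwise} and averaging over $(j,z)$, with Jensen's inequality for $z^\rho$, gives~\eqref{eq:race}.
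\end{proof}

Fix an admissible $p$, a nonnegative tuple satisfying~\eqref{eq:region}, and $\rho\in(0,1)$. We show that $(\rho^2R_1,\ldots,\rho^2R_L)$ is achievable. Letting $\rho\to1$ then proves the direct part. In this subsection, pmfs of sequences are memoryless extensions of those of $p$, and their conditioning on $\dv Q$ is not displayed. For example, $p(\dv u_k|\dv x)$ means $\prod_i p(u_{k,i}|x_{\mc L,i},Q_i)$.

\noindent\textit{Tables:} The sequence $\dv Q$ and the codebooks are drawn from $p(q)$ and $p(x_l|q)$, as the model prescribes. For each $k\in\mc K$ and $(\dv u_k,j)\in\mc U_k^n\times[1\!:\!N_k]$, draw an exponential variable $Z_k(\dv u_k,j)$ of mean one, independently of everything else. The table $Z_k$ is known to relay $k$ and to the CP.

\noindent\textit{Processing at relay $k$:} The relay computes
\[
(\dv U_k,J_k):=\argmin_{(\dv u_k,j)}\frac{Z_k(\dv u_k,j)}{p(\dv u_k|\dv Y_k)}
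\]
and sends $J_k$.

\noindent\textit{Decoding at the CP:} The CP outputs
\[
\hat M_{\mc L}:=\argmin_{m}\prod_{k\in\mc K}d_k(\dv X(m)),\qquad\text{where}\quad d_k(\dv x):=\min_{\dv u_k}\frac{Z_k(\dv u_k,J_k)}{p(\dv u_k|\dv x)}.
\]

\noindent\textit{Probability of error:} Condition throughout on $M_{\mc L}=m$. By~\eqref{eq:iid}, the first claim of Lemma~\ref{lem:race} and the independence of the tables, $\Omega:=(\dv Q,\dv X,\dv Y_{\mc K},\dv U_{\mc K})$ consists of $n$ i.i.d.\ samples from $p$. In particular, all denominators below are almost surely positive.

Let $m'\neq m$, $\dv X':=\dv X(m')$ and $\mc T:=\{l:m'_l\neq m_l\}$. The CP can output $m'$ only if $\prod_k(d_k(\dv X)/d_k(\dv X'))^\rho\geq1$. Given $(\dv Q,\dv X,\dv X',\dv Y_{\mc K})$, the $k$-th factor and $\dv U_k$ depend only on the table $Z_k$. The factors are therefore independent given $(\Omega,\dv X')$. Apply Markov's inequality, and then Lemma~\ref{lem:race} to each factor, with $P=p(\cdot|\dv Y_k)$, $P_1=p(\cdot|\dv X)$ and $P_2=p(\cdot|\dv X')$ on $\mc U_k^n$. This gives
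\begin{align}
\Pr\{\hat M_{\mc L}=m'\,|\,\Omega,\dv X'\}
&\leq\prod_{k\in\mc K}\left[\left(\frac{p(\dv U_k|\dv X')}{p(\dv U_k|\dv X)}\right)^{\rho}+\frac1{1-\rho}\left(\frac{p(\dv U_k|\dv Y_k)}{N_k\,p(\dv U_k|\dv X)}\right)^{\rho}\right]\nonumber\\
&\leq\frac{1}{(1-\rho)^K}\sum_{\mc S\subseteq\mc K}\left(\frac{p(\dv U_{\mc S^c}|\dv X')}{p(\dv U_{\mc S^c}|\dv X)}\prod_{s\in\mc S}\frac{p(\dv U_s|\dv Y_s)}{N_s\,p(\dv U_s|\dv X)}\right)^{\rho},\label{eq:expand}
\end{align}
where we expanded the product and used $\prod_{k\in\mc S^c}p(\dv u_k|\dv x)=p(\dv u_{\mc S^c}|\dv x)$, which follows from~\eqref{eq:admissible}.

We have $\dv X'_{\mc T^c}=\dv X_{\mc T^c}$, while $\dv X'_{\mc T}$ consists of unused codewords and has pmf $p(\dv x_{\mc T})$ given $\Omega$. As the users' inputs are independent given $\dv Q$, it follows that $\E[p(\dv U_{\mc S^c}|\dv X')\,|\,\Omega]=p(\dv U_{\mc S^c}|\dv X_{\mc T^c})$. By Jensen's inequality, the term indexed by $\mc S$ in the sum in~\eqref{eq:expand} has conditional mean at most $\Lambda_{\mc T,\mc S}^\rho$ given $\Omega$, where
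\[
\Lambda_{\mc T,\mc S}:=\frac{p(\dv U_{\mc S^c}|\dv X_{\mc T^c})}{p(\dv U_{\mc S^c}|\dv X)}\prod_{s\in\mc S}\frac{p(\dv U_s|\dv Y_s)}{N_s\,p(\dv U_s|\dv X)}.
\]
The number of tuples $m'$ with a given $\mc T$ is $\prod_{t\in\mc T}(\lceil2^{n\rho^2R_t}\rceil-1)$. This is at most $2^{n\rho^2R_{\mc T}}$, and it is zero if $R_{\mc T}=0$. The union bound, applied given $\Omega$, yields
\begin{equation}\label{eq:Pe}
\Pr\{\hat M_{\mc L}\neq M_{\mc L}\}\leq\E\left[\min\Bigg\{1,\ \frac1{(1-\rho)^K}\sum_{\mc T:\,R_{\mc T}>0}\ \sum_{\mc S\subseteq\mc K}\big(2^{n\rho R_{\mc T}}\Lambda_{\mc T,\mc S}\big)^{\rho}\Bigg\}\right].
\end{equation}
The right side does not depend on $m$, so~\eqref{eq:Pe} also holds unconditionally.

Under~\eqref{eq:admissible}, $H(U_s|X_{\mc L},Q)-H(U_s|Y_s,Q)=I(Y_s;U_s|X_{\mc L},Q)$. The weak law of large numbers therefore gives
\[
-\frac1n\log\Lambda_{\mc T,\mc S}\to\Phi_{\mc T,\mc S}(p)\quad\text{in probability}.
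\]
Every term in~\eqref{eq:Pe} has $\Phi_{\mc T,\mc S}(p)\geq R_{\mc T}>\rho R_{\mc T}$, and so tends to zero in probability. Since the minimum is bounded by $1$, its expectation tends to zero.

Finally, for each $n$, fix a realization of the tables whose error probability is at most the average. The users' codebooks remain random, and each $J_k$ is now a function of $(\dv Y_k,\dv Q)$ alone, as the model requires.\qed

\subsection{Proof of the Converse Part}

If $A_1,\ldots,A_n$ are independent, then for any $B$,
\begin{equation}\label{eq:sandwich}
\sum_{i=1}^n I(A_i;B)\leq I(\dv A;B)\leq\sum_{i=1}^n I(A_i;B|\dv A^{\setminus i}).
\end{equation}
Indeed, $I(\dv A;B)=\sum_i[H(A_i)-H(A_i|B,A_1,\ldots,A_{i-1})]$, and the last entropy lies between $H(A_i|B,\dv A^{\setminus i})$ and $H(A_i|B)$.

Consider a sequence of codes achieving $(R_1,\ldots,R_L)$. For some $\epsilon_n\to0$, and all $\emptyset\neq\mc T\subseteq\mc L$ and $\mc S\subseteq\mc K$,
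\begin{align}
n(R_{\mc T}-\epsilon_n)
&\leq I(M_{\mc T};J_{\mc K}|M_{\mc T^c},F_{\mc L},\dv Q)\label{eq:c1}\\
&\leq H(J_{\mc K}|\dv X_{\mc T^c},\dv Q)-H(J_{\mc K}|\dv X,\dv Q)\label{eq:c2}\\
&\leq\sum_{s\in\mc S}\big[nC_s-H(J_s|\dv X,\dv Q)\big]+I(\dv X_{\mc T};J_{\mc S^c}|\dv X_{\mc T^c},\dv Q)\label{eq:c3}\\
&\leq\sum_{i=1}^n\Big(\sum_{s\in\mc S}\big[C_s-I(Y_{s,i};J_s|\dv X,\dv Q)\big]+I(X_{\mc T,i};J_{\mc S^c}|X_{\mc T^c,i},\dv X^{\setminus i},\dv Q)\Big).\label{eq:c4}
\end{align}
The steps are justified as follows.
\begin{itemize}
\item Step~\eqref{eq:c1} is Fano's inequality, since $M_{\mc T}$ is independent of $(M_{\mc T^c},F_{\mc L},\dv Q)$.
\item Step~\eqref{eq:c2} holds because $(M_l,F_l)$ determines $\dv X_l$ for each $l$, and $J_{\mc K}$ is independent of $(M_{\mc L},F_{\mc L})$ given $(\dv X,\dv Q)$.
\item In step~\eqref{eq:c3}, the first entropy in~\eqref{eq:c2} is at most $H(J_{\mc S^c}|\dv X_{\mc T^c},\dv Q)+\sum_{s\in\mc S}nC_s$. The second equals $H(J_{\mc S^c}|\dv X,\dv Q)+\sum_{s\in\mc S}H(J_s|\dv X,\dv Q)$, since by~\eqref{eq:channel} the $J_k$ are independent given $(\dv X,\dv Q)$.
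\item Step~\eqref{eq:c4} uses $H(J_s|\dv X,\dv Q)=I(\dv Y_s;J_s|\dv X,\dv Q)$, the left half of~\eqref{eq:sandwich} for $\dv Y_s$ given $(\dv X,\dv Q)$, and the right half for $\dv X_{\mc T}$ given $(\dv X_{\mc T^c},\dv Q)$. In both cases the entries are conditionally independent by~\eqref{eq:iid}.
\end{itemize}

Let $V$ be uniform on $[1\!:\!n]$ and independent of everything else. Let $p_n$ be the pmf of
\[
Q:=(V,\dv X^{\setminus V},\dv Q),\qquad X_l:=X_{l,V},\qquad Y_k:=Y_{k,V},\qquad U_k:=J_k.
\]
Then~\eqref{eq:c4} equals $n\Phi_{\mc T,\mc S}(p_n)$, with the same $p_n$ for all $(\mc T,\mc S)$.

To see that $p_n$ is admissible, condition on $Q=(i,\dv x^{\setminus i},\dv q)$. By~\eqref{eq:iid}, the inputs $X_{l,i}$ are independent and $Y_{\mc K,i}$ is their channel output. Also by~\eqref{eq:iid}, the sequences $\dv Y_1^{\setminus i},\ldots,\dv Y_K^{\setminus i}$ are independent of each other and of $(X_{\mc L,i},Y_{\mc K,i})$. Thus $U_k=\phi_k(\dv Y_k,\dv q)$ is a function of $Y_{k,i}$ and of the private noise $\dv Y_k^{\setminus i}$, which gives~\eqref{eq:admissible}.

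Hence every achievable tuple, and so every tuple in $\mc C(C_{\mc K})$, has the following property: for each $\eta>0$ there is an admissible $p$ with $R_{\mc T}\leq\Phi_{\mc T,\mc S}(p)+\eta$ for all $(\mc T,\mc S)$. By the compactness in Lemma~\ref{lem:compact}, the same holds with $\eta=0$.\qed

\section{Proof of Lemma~\ref{lem:compact}}\label{app:compact}

We use Carath\'eodory's theorem in the following form. If a system of $b$ linear equations in finitely many unknowns has a nonnegative solution, then it has a nonnegative solution with at most $b$ nonzero entries.

The vector $\Phi(p)$ is an average over $q$ with weights $p(q)$. Prescribing this average and the total weight imposes $r+1$ linear equations on the weights, so we may assume $|\mc Q|\leq r+1$.

Next fix $q$ and $k$, and replace $p(u_k|y_k,q)$ by $\lambda(u_k)p(u_k|y_k,q)$, where $\lambda\geq0$ satisfies
\[
\sum_{u_k}\lambda(u_k)p(u_k|y_k,q)=1\qquad\text{for all }y_k\in\mc Y_k.
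\]
The new pmf is admissible, and the probability of $(U_k,Q)=(u_k,q)$ is multiplied by $\lambda(u_k)$. The joint law of the variables other than $U_k$ is unchanged, and so is their conditional law given $(U_k,Q)$. The variable $U_k$ enters~\eqref{eq:Phi} only as a conditioning variable, in $H(Y_k|X_{\mc L},U_k,Q)$ or in $H(X_{\mc T}|X_{\mc T^c},U_{\mc S^c},Q)$. Hence $\Phi$ is affine in $\lambda$. Requiring also that $\Phi$ be unchanged gives $|\mc Y_k|+r$ equations in total, and $\lambda\equiv1$ solves them. So there is a nonnegative solution supported on at most $|\mc Y_k|+r$ letters.

Do this for each pair $(q,k)$ in turn, and relabel the surviving letters separately for each $q$. The relabeling does not affect~\eqref{eq:Phi}, because all its information terms are conditioned on $Q$. This proves the cardinality bounds. On alphabets of these fixed sizes, the factors in~\eqref{eq:admissible} range over a compact set and $\Phi$ is continuous in them, so its image is compact.\qed

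\begin{thebibliography}{99}

\bibitem{SSSK}
A.~Sanderovich, S.~Shamai (Shitz), Y.~Steinberg, and G.~Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, pp.~3008--3023, 2008.

\bibitem{SES}
O.~Simeone, E.~Erkip, and S.~Shamai (Shitz), ``On codebook information for interference relay channels with out-of-band relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, pp.~2880--2888, 2011.

\bibitem{EZCS}
I.~Estella Aguerri, A.~Zaidi, G.~Caire, and S.~Shamai (Shitz), ``On the capacity of cloud radio access networks with oblivious relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, pp.~4575--4596, 2019; arXiv:1710.09275.

\bibitem{NNC}
S.~H. Lim, Y.-H. Kim, A.~El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, pp.~3132--3152, 2011.

\bibitem{CW}
T.~A. Courtade and T.~Weissman, ``Multiterminal source coding under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, pp.~740--761, 2014.

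\bibitem{LE}
C.~T. Li and A.~El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6967--6978, 2018.

\bibitem{LA}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, pp.~2624--2651, 2021; arXiv:1812.03616.

\bibitem{LHL}
Y.~Liu, S.~Heidari Advary, and C.~T. Li, ``Nonasymptotic oblivious relaying and variable-length noisy lossy source coding,'' arXiv:2501.13582, 2025.

\bibitem{LL}
Y.~Liu and C.~T. Li, ``One-shot coding over general noisy networks,'' arXiv:2402.06021, 2024.

\bibitem{Gallager}
R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, pp.~3--18, 1965.

\bibitem{WA}
A.~B. Wagner and V.~Anantharam, ``An improved outer bound for multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, pp.~1919--1937, 2008; preprint version arXiv:cs/0511103.

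\bibitem{GLL}
D.~G\"und\"uz, Y.~Liu, and Y.~Liu, ``An improved upper bound on the capacity of the primitive diamond relay channel,'' arXiv:2610.12034, 2026.

\bibitem{EK}
A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
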